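\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\mathbb{R}^n}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}

\begin{document}

\title{A short proof of a strong second-order sequential optimality
condition for nonlinear programming problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Sequential optimality conditions describe the local minimizers of a
nonlinear programming problem even when Lagrange multipliers do not exist.
Li, Yamakawa, Fukuda and Yamashita introduced a strong second-order condition
of this kind. They proved its necessity, without constraint qualifications, by
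analyzing the convergence of a quartic penalty scheme. In this paper, we give
a shorter proof of their theorem. We minimize a sum of exponentials in which
the objective function and the constraints play the same role. One inequality
shows that the minimizer is an interior point, and the gradient and the Hessian
at that point give the result. We also observe that the strong condition holds
at exactly the same points as the usual second-order approximate
Karush-Kuhn-Tucker condition.
\end{abstract}

\section{Introduction}

Necessary optimality conditions are a basic tool in nonlinear programming
(NLP), since they tell us which points a numerical method should look for. The
most familiar ones are the Karush-Kuhn-Tucker (KKT) conditions. A local
minimizer can violate them, however, unless the constraints satisfy a
constraint qualification (CQ).

Sequential optimality conditions avoid CQs by asking only for approximate
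multipliers at nearby points. The approximate KKT (AKKT) conditions of
Andreani, Haeser and Mart\'inez~\cite{AHM} hold at every local minimizer, and
so does their second-order version AKKT2, due to Andreani, Haeser, Ramos and
Silva~\cite{AHRS}. Fischer, Haeser and Silveira~\cite{FHS} replaced the
subspace of test directions in AKKT2 with a cone $\tilde C$ containing it.
They proved that the resulting condition, $\tilde C$-SAKKT2, is necessary
under a constant rank assumption.

Li, Yamakawa, Fukuda and Yamashita~\cite{LYFY} then replaced $\tilde C$ with a
subspace $\tilde S\supseteq\tilde C$. Their main result
\cite[Theorem~3.4]{LYFY} states that the corresponding condition,
$\tilde S$-SAKKT2, holds at every local minimizer. Their proof is the closest
work to ours. It adds to the objective function a penalty term and a
regularization term, shows that minimizers of the penalized problems converge
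to the given point along a subsequence, and examines the Hessian according to
which multipliers vanish. The inequality constraints are penalized with a
fourth power, so that this Hessian exists. Later work on AKKT2 for semidefinite
constraints~\cite{LYF} also relies on a convergent penalty scheme, with a
quadratic penalty and generalized Hessians.

Our contribution is a self-contained proof of the same theorem that needs no
convergence analysis of a penalty scheme. Write the constraints that are active
at the minimizer as $c_1\le0,\dots,c_q\le0$, and let $c_0$ be the objective
function, shifted to vanish at the minimizer, plus a small quadratic term. At
each point of a small sphere around the minimizer, at least one of
$c_0,\dots,c_q$ is positive. Hence, for large $\rho$, the function
\[
  e^{\rho c_0}+e^{\rho c_1}+\dots+e^{\rho c_q}
\]
is larger on the sphere than at the center, and it has an unconstrained local
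minimizer inside. The exponentials at that point serve as multipliers. Because
they are all positive, we can divide by the one attached to the objective
function, and the case of an active constraint with zero multiplier never
occurs.

The ingredients of this argument are classical. Comparing the center of a ball
with its boundary, after adding a quadratic term, comes from McShane's penalty
proof of the multiplier rule~\cite{McShane}. The maximum of the objective
function and the constraints is used to derive the Fritz John conditions in
\cite{Clarke} and \cite[Section~2.3]{BL}. Exponential penalties, their positive
multipliers, and the exponential smoothing of a maximum can be found
in~\cite{Bertsekas}. The logarithm of a sum of exponentials also yields
Gordan's theorem in \cite[Section~2.2]{BL}. We are not aware of an earlier use
of this combination for second-order sequential conditions.

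The remaining sections are arranged as follows. Section~2 fixes the notation
and recalls AKKT, AKKT2 and $\tilde C$-SAKKT2. Section~3 compares
$\tilde S$-SAKKT2 with these conditions and gives the new proof of its
necessity (Theorem~\ref{thm:main}). Section~4 contains final remarks.

\section{Existing sequential optimality conditions}

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm
of a matrix, $\R_+\coloneqq[0,\infty)$, and $\mathbb{I}$ is the identity
matrix. Maxima and minima of two vectors are taken componentwise. The problem
under study is
\begin{equation}
  \begin{aligned}
    & \underset{x\in\Rn}{\text{minimize}} & & f(x)\\
    & \text{subject to} & & h_j(x)=0,\quad j=1,\dots,p,\\
    & & & g_i(x)\le0,\quad i=1,\dots,m,
  \end{aligned}
  \tag{NLP}\label{NLP}
\end{equation}
with twice continuously differentiable data $f,h_j,g_i\colon\Rn\to\R$. We write
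$h\coloneqq(h_1,\dots,h_p)$ and $g\coloneqq(g_1,\dots,g_m)$. The active set and
the Lagrangian are
\[
  A(x)\coloneqq\{i\mid g_i(x)=0\},\qquad
  L(x,\mu,\omega)\coloneqq f(x)+h(x)^\top\mu+g(x)^\top\omega .
\]
All the conditions below share the following first-order part.

\begin{definition}\label{def:AKKT}
An AKKT sequence for $\bar x\in\Rn$ is a sequence
$\{(x^k,\mu^k,\omega^k,\varepsilon_k)\}$ in
$\Rn\times\R^p\times\R^m_+\times(0,\infty)$ such that $x^k\to\bar x$,
$\varepsilon_k\searrow0$ and, for every $k$,
\begin{gather}
  \|\nabla_xL(x^k,\mu^k,\omega^k)\|\le\varepsilon_k,\label{eq:stat}\\
  \|h(x^k)\|\le\varepsilon_k,\quad
  \|\max\{0,g(x^k)\}\|\le\varepsilon_k,\quad
  \|\min\{\omega^k,-g(x^k)\}\|\le\varepsilon_k.\label{eq:feas}
\end{gather}
\end{definition}

The second-order conditions add the inequality
\begin{equation}\label{eq:curv}
  d^\top\nabla^2_{xx}L(x^k,\mu^k,\omega^k)\,d\ge-\varepsilon_k\|d\|^2,
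\end{equation}
and they differ only in the directions $d$ for which it is required. Let
\begin{align*}
  S(y,x)&\coloneqq\left\{d\in\Rn\;\middle|\;
  \begin{array}{ll}
    \nabla h_j(y)^\top d=0, & j=1,\dots,p\\
    \nabla g_i(y)^\top d=0, & i\in A(x)
  \end{array}\right\},\\[1ex]
  \tilde C(y,x,\omega)&\coloneqq\left\{d\in\Rn\;\middle|\;
  \begin{array}{ll}
    \nabla h_j(y)^\top d=0, & j=1,\dots,p\\
    \nabla g_i(y)^\top d=0, & i\in A(x),\ \omega_i>0\\
    \nabla g_i(y)^\top d\le0, & i\in A(x),\ \omega_i=0
  \end{array}\right\}.
\end{align*}
We use the same formulations as~\cite{LYFY}. They come from~\cite{Haeser}
and~\cite{FHS}, respectively.

\begin{definition}
A point $\bar x$ satisfies AKKT2 if it has an AKKT sequence for which
\eqref{eq:curv} holds for all $k$ and all $d\in S(x^k,\bar x)$. It satisfies
$\tilde C$-SAKKT2 if it has an AKKT sequence for which \eqref{eq:curv} holds
for all $k$ and all $d\in\tilde C(x^k,\bar x,\omega^k)$.
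\end{definition}

A local minimizer $\bar x$ always satisfies AKKT2~\cite{AHRS}. By
\cite[Theorem~3.2]{FHS}, it satisfies $\tilde C$-SAKKT2 if every subfamily of
$\{\nabla g_i(y)\}_{i\in A(\bar x)}$ has constant rank for $y$ near $\bar x$.
Our proofs use neither result.

\section{Necessity of the strong second-order sequential optimality conditions}

We now turn to the condition introduced in \cite[Definition~3.1]{LYFY}.

\begin{definition}\label{def:SAKKT2}
A point $\bar x$ satisfies $\tilde S$-SAKKT2 if it has an AKKT sequence for
which \eqref{eq:curv} holds for all $k$ and all
$d\in\tilde S(x^k,\bar x,\omega^k)$, where
\[
  \tilde S(y,x,\omega)\coloneqq\left\{d\in\Rn\;\middle|\;
  \begin{array}{ll}
    \nabla h_j(y)^\top d=0, & j=1,\dots,p\\
    \nabla g_i(y)^\top d=0, & i\in A(x),\ \omega_i>0
  \end{array}\right\}.
\]
\end{definition}

We always have $S\subseteq\tilde C\subseteq\tilde S$, and the three sets
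coincide when all active constraints have positive multipliers. The next
observation shows that nothing is lost by looking for such multipliers. It
motivates the proof of Theorem~\ref{thm:main}, but is not used there.

\begin{proposition}\label{prop:equiv}
The conditions AKKT2, $\tilde C$-SAKKT2 and $\tilde S$-SAKKT2 hold at the same
points.
\end{proposition}

\begin{proof}
By the inclusions above, it suffices to show that AKKT2 implies
$\tilde S$-SAKKT2. Let $\{(x^k,\mu^k,\omega^k,\varepsilon_k)\}$ verify AKKT2 at
$\bar x$. Let $u\in\{0,1\}^m$ be the indicator vector of $A(\bar x)$, and put
$\hat\omega^k\coloneqq\omega^k+\varepsilon_ku$. Then
$\tilde S(x^k,\bar x,\hat\omega^k)=S(x^k,\bar x)$. Since $\{x^k\}$ is bounded,
the numbers $\|u\|$, $\|\nabla(u^\top g)(x^k)\|$ and
$\|\nabla^2(u^\top g)(x^k)\|$ have a common upper bound $M$. Replacing
$\omega^k$ with $\hat\omega^k$ changes each left-hand side in \eqref{eq:stat}
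and \eqref{eq:feas} by at most $M\varepsilon_k$, and that of \eqref{eq:curv} by
at most $M\varepsilon_k\|d\|^2$. Thus
$\{(x^k,\mu^k,\hat\omega^k,(1+M)\varepsilon_k)\}$ verifies $\tilde S$-SAKKT2.
\end{proof}

In \cite[Example~3.3]{LYFY}, $\tilde S$-SAKKT2 is presented as strictly
stronger than $\tilde C$-SAKKT2. By Proposition~\ref{prop:equiv}, this has to
be read as a statement about a fixed sequence, as we illustrate with the same
problem.

\begin{example}
Minimize $x_1^2-x_2^2$ subject to $x_2-x_1\le0$ and $-x_2\le0$, and let
$\bar x=0$. The sequence chosen in~\cite{LYFY} has $\omega^k=0$, and it
verifies $\tilde C$-SAKKT2 but not $\tilde S$-SAKKT2. Take instead $x^k=0$,
$\omega^k=(1/k,1/k)$ and $\varepsilon_k=1/k$. Then
$\nabla_xL(x^k,\omega^k)=(-1/k,0)$ and $\tilde S(x^k,\bar x,\omega^k)=\{0\}$,
so this sequence verifies both conditions.
\end{example}

We come to the main theorem, which is \cite[Theorem~3.4]{LYFY}. Its proof uses
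only the extreme value theorem and the first- and second-order conditions for
an unconstrained minimum.

\begin{theorem}\label{thm:main}
Every local minimizer $\bar x$ of \eqref{NLP} satisfies $\tilde S$-SAKKT2.
\end{theorem}

\begin{proof}
We may assume that $\bar x=0$ and $f(\bar x)=0$. Let $c_1,\dots,c_q$ be the
list, possibly empty, of the functions $h_j$ and $-h_j$ for $j=1,\dots,p$ and
$g_i$ for $i\in A(\bar x)$. The other constraints hold strictly near $\bar x$,
so there is $\delta\in(0,1]$ such that
\begin{equation}\label{eq:local}
  \|x\|\le\delta\ \text{ and }\ c_1(x),\dots,c_q(x)\le0
  \quad\Longrightarrow\quad f(x)\ge0 .
\end{equation}

Fix $k\ge1$, and put $r\coloneqq\delta/k$ and
$c_0(x)\coloneqq f(x)+\frac r2\|x\|^2$. By \eqref{eq:local}, the continuous
function $\max\{c_0,\dots,c_q\}$ is positive on the sphere $\|x\|=r$, so it has
a minimum $a>0$ there. Choose $\rho>0$ with $e^{\rho a}>q+1$. Then
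\[
  \Phi(x)\coloneqq\sum_{\ell=0}^q e^{\rho c_\ell(x)}
\]
exceeds $\Phi(0)=q+1$ on the sphere. Hence its minimum over the ball
$\|x\|\le r$ is attained at an interior point $x^k$.

Give $c_\ell$ the weight
$\lambda_\ell\coloneqq e^{\rho c_\ell(x^k)}/e^{\rho c_0(x^k)}>0$, so that
$\lambda_0=1$. Dividing $\nabla\Phi(x^k)=0$ and $\nabla^2\Phi(x^k)\succeq0$ by
$\rho e^{\rho c_0(x^k)}$, we obtain
\begin{gather}
  \sum_{\ell=0}^q\lambda_\ell\nabla c_\ell(x^k)=0,\label{eq:first}\\
  \sum_{\ell=0}^q\lambda_\ell\Bigl(d^\top\nabla^2c_\ell(x^k)\,d
  +\rho\bigl(\nabla c_\ell(x^k)^\top d\bigr)^2\Bigr)\ge0
  \quad\text{for all }d\in\Rn.\label{eq:second}
\end{gather}
Let $\mu^k_j$ be the weight of $h_j$ minus that of $-h_j$. Let $\omega^k_i$ be
the weight of $g_i$ if $i\in A(\bar x)$, and $0$ otherwise. Then
\[
  \sum_{\ell=0}^q\lambda_\ell c_\ell(x)=L(x,\mu^k,\omega^k)+\frac r2\|x\|^2
  \quad\text{for all }x\in\Rn,
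\]
and \eqref{eq:first} gives $\|\nabla_xL(x^k,\mu^k,\omega^k)\|=r\|x^k\|\le r$.

Let $d\in\tilde S(x^k,\bar x,\omega^k)$. Since all weights are positive,
$\nabla c_\ell(x^k)^\top d=0$ for every $\ell\ge1$, and by \eqref{eq:first}
also for $\ell=0$. Thus \eqref{eq:second} reads
\[
  d^\top\nabla^2_{xx}L(x^k,\mu^k,\omega^k)\,d\ge-r\|d\|^2 .
\]

Therefore \eqref{eq:stat} and \eqref{eq:curv} hold with
\[
  \varepsilon_k\coloneqq r+\max_{\|x\|\le r}
  \bigl(\|h(x)\|+\|g(x)-g(\bar x)\|\bigr).
\]
So does \eqref{eq:feas}, because the maps $z\mapsto\max\{0,z\}$ and
$z\mapsto\min\{\omega^k,-z\}$ are $1$-Lipschitz and vanish at $z=g(\bar x)$.
Finally, $r=\delta/k$ gives $x^k\to\bar x$ and $\varepsilon_k\searrow0$.
\end{proof}

The main simplification comes from placing the objective function inside the
sum, on the same footing as the constraints. A penalty proof has to weigh a
decrease of $f$ against a violation of the constraints. Here every term of
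$\Phi$ is positive, so a single large term suffices, and it does not matter
which one it is. Table~\ref{tab:comparison} compares the two proofs step by
step.

\begin{table}[htbp]
\centering\small
\begin{tabular}{@{}p{0.21\textwidth}p{0.39\textwidth}p{0.31\textwidth}@{}}
\toprule
Step & Proof in \cite{LYFY} & Present proof\\
\midrule
Interior minimizer
& Extract a convergent subsequence, prove that its limit is feasible, and
  identify the limit with $\bar x$.
& Choose $e^{\rho a}>q+1$.\\ \addlinespace
Smoothness
& Use $h_j^2$ for equalities and $\max\{0,g_i\}^4$ for inequalities.
& All terms have the form $e^{\rho c_\ell}$.\\ \addlinespace
Rank-one terms of the Hessian
& Separate the inactive indices, the active ones with $\omega_i^k=0$, and the
  active ones with $\omega_i^k>0$.
& Every $\nabla c_\ell(x^k)$ is orthogonal to $d$.\\ \addlinespace
Regularization
& Compute the Hessian of a quartic term and estimate it.
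& The Hessian is $r\mathbb{I}$.\\
\bottomrule
\end{tabular}
\caption{The two proofs of Theorem~\ref{thm:main}}
\label{tab:comparison}
\end{table}

We end this section with two comments. First, Theorem~\ref{thm:main} also
follows from Proposition~\ref{prop:equiv} and the necessity of
AKKT2~\cite{AHRS}, but that route leaves the whole penalty analysis inside the
cited result. The proof above establishes the necessity of AKKT, AKKT2,
$\tilde C$-SAKKT2 and $\tilde S$-SAKKT2 at once, from first principles.
Second, our sequence differs from the one in~\cite{LYFY}, where $\omega_i^k=0$
whenever $g_i(x^k)\le0$. That property is not part of
Definition~\ref{def:SAKKT2} or of the theorem, and our multipliers need not
have it.

\section{Conclusion}

We gave a short proof that every local minimizer of \eqref{NLP} satisfies
$\tilde S$-SAKKT2, under the same hypotheses as in~\cite{LYFY}: twice
continuously differentiable data and no CQ. Each term of the required sequence
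is obtained by minimizing one sum of exponentials over a ball. We also showed
that AKKT2, $\tilde C$-SAKKT2 and $\tilde S$-SAKKT2 select the same points.
They still differ as requirements on a given primal-dual sequence, such as one
produced by an algorithm.

A natural question for future work is whether the argument extends to
semidefinite constraints, with the trace of a matrix exponential in place of
the sum, and whether this would shorten the analysis in~\cite{LYF}.

\end{document}
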